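\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}

\title{Cooperative Learning Against Hidden Coalitions:\\ The Exact Gain from Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends cooperative learning equilibria for symmetric stochastic games from single deviators to coalitions of unknown size and membership. We introduce Coalition-Resilient Learning (CRL). In any unknown $N$-player repeated symmetric game with stage returns in $[0,1]$, CRL gives every player the optimal egalitarian payoff in self-play, and no coalition of at most $k$ players gains more than
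\[
\rho(k)=\max_{1\le j\le k}\frac{N\bmod j}{N}
\]
per member by deviating. This holds for all $k$ at once, with an error $\tilde O(T^{-1/2})$ after $T$ stages. The constant $\rho(k)$ is optimal for every $N$ and $k$, even for players who know the game. In particular, the $N$-player symmetric games admit a learning equilibrium that resists all coalitions of size at most $k$ if and only if each of $1,\dots,k$ divides $N$.
\end{abstract}

\section{Introduction}

A profile of learning algorithms is a learning equilibrium when, whichever game of a given class is played, no agent profits from replacing its algorithm \citep{bt04}. \citet{jacq} brought the retaliations of the Folk theorem to this setting. Their main theorem states that their algorithm, Foolproof Cooperative Learning (FCL), is a learning equilibrium for repeated symmetric stochastic games. That guarantee is asymptotic and concerns one deviator. They leave joint deviations open, and suggest punishing the deviators as if they were a single opponent.

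The obstacle is that a coalition need not show itself. One member can defect for the benefit of another, who does everything it is told. Such an accomplice also takes part in the retaliation, and can reveal the punishers' joint random choices before they are played. The loyal players therefore know neither whose payoff to lower nor whom to coordinate with. They do not know the game either, and the coalition can keep them from exploring it.

We determine exactly how much can be enforced in this situation. Our algorithm, Coalition-Resilient Learning (CRL), keeps a weighted list of the coalitions that could explain the observed play. It treats the players common to all of them as the opponent, and arranges other players into groups that mirror this opponent. When a group's random choices turn out to serve the suspects too well, CRL concludes that the group contains a deviator and shortens the list. The central step is a combinatorial lemma: whatever the list and the weights, the groups can be chosen so that hiding does not raise the worst-case gain of a coalition.

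Our contributions are (1) a single algorithm that cooperates optimally in self-play and limits every coalition $C$ to a gain of $\rho(|C|)\le(|C|-1)/N$ per member, with finite retaliations and $\tilde O(\sqrt T)$ cumulative error; (2) a matching lower bound for every $N$ and every bound on the coalition size; and (3) a proof that private communication is needed even to deter pairs. Since $\rho(1)=0$, the case of one deviator gives the conclusion of \citet{jacq} together with a finite-time rate.

\section{Definitions and Notations}\label{defs}

There are $N\ge2$ players, forming the set $[N]$, with a common finite action set $\A$, $|\A|\ge2$. We write $J=|\A|^N$ for the number of joint actions. A \emph{stage game} lasts $H$ steps, and we regard the step counter as part of the state. Thus the finite state set $\s$ is divided into $H$ nonempty layers, play starts at a state $s_1$ of the first layer, and it moves one layer forward at each step until it reaches a terminal state. When the joint action $a$ is played at $s$, a reward vector in $[0,1/H]^N$ with mean $r(s,a)$ and a next state with law $\p(\cdot|s,a)$ are drawn afresh from a fixed distribution. Discounting, absorbing states and a random initial state all fit this form after rescaling. The stage game is repeated at stages $t=1,2,\dots$. We write $X_i^t\in[0,1]$ for the total reward of player $i$ in stage $t$, and $X_C^t=\frac1{|C|}\sum_{i\in C}X_i^t$ for a nonempty $C\subseteq[N]$.

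Players know $N$, $\A$ and the layers of $\s$, but not $r$ or $\p$. As in \citet{jacq}, everyone observes the states, actions and rewards, and a player may share information with chosen opponents. Precisely, before each step players may exchange finite private messages whose sender is known to the receiver. Each player has its own private randomness, and there is no mediator.

A \emph{strategy profile} $\pi$ assigns to each state a distribution over $\A^N$, possibly correlated. It is \emph{deterministic} if these distributions are point masses. We write $\R_i(\pi)$ for the expected stage return of player $i$. A permutation $\psi$ of the players acts on joint actions by $(\psi a)_i=a_{\psi(i)}$, and hence on profiles.

\begin{defi}[Repeated symmetric game, RSG]\label{rsg}
The game is symmetric if, for every deterministic profile $\pi$, every permutation $\psi$ and every player $i$,
\begin{equation}\label{sym}
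\R_i(\psi\pi)=\R_{\psi(i)}(\pi).
\end{equation}
\end{defi}

This is the condition of \citet{jacq}, required only of deterministic profiles. Rewards and transitions need not be symmetric state by state. Since no state is visited twice in a stage, playing any profile $\pi$ amounts to drawing a deterministic profile $f$ with probability $\prod_s\pi(f(s)|s)$ and playing $f$. Hence \eqref{sym} holds for all profiles.

A \emph{model} is a pair $\hat g=(\hat r,\hat\p)$ of mean rewards in $[0,1/H]^N$ and layered transitions. Its returns are written $\hat\R_i$, and it is symmetric if they satisfy \eqref{sym}. For $w\in\mathbb R^N$ and $G\subseteq[N]$, we write $w(G)=\sum_{i\in G}w_i$.

\section{Cooperation and retaliation}\label{coop}

The cooperative target is
\[
V^c=\max_{\pi}\frac1N\sum_i\R_i(\pi).
\]
This is the value of a Markov decision process. It is therefore attained by a deterministic profile, and
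\begin{equation}\label{welfare}
\EE\,X^t_{[N]}\le V^c\qquad\text{whatever the players do.}
\end{equation}
By taking turns in the roles of an optimal profile, all players obtain $V^c$, so $V^c$ is the best egalitarian payoff \citep[Thm.~1]{jacq}. In view of \eqref{welfare}, a retaliation only has to keep the coalition's average return close to the average return of all players.

A retaliation is built from a nonempty family $\CC$ of \emph{suspects}, which are nonempty sets of at most $N/2$ players, and a probability distribution $\lambda$ on $\CC$. (Larger coalitions will need no retaliation.) They define a set of players and a probability vector,
\begin{equation}\label{weights}
B=\bigcap_{C\in\CC}C,\qquad w_i=\sum_{C\in\CC:\,i\in C}\frac{\lambda(C)}{|C|}.
\end{equation}
Note that $w$ is constant on $B$. A set of players is \emph{clear} if it is disjoint from at least one suspect, so that it may still be entirely loyal. Clear sets are disjoint from $B$, and every singleton outside $B$ is clear.

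The first lemma selects clear groups of the same size as $B$ which, together with $B$, carry nearly their proportional share of the weight (see Appendix~\ref{app:groups}).

\begin{lem}\label{groups}
Suppose $b=|B|\ge1$. There are $p\ge1$ and disjoint clear sets $G_2,\dots,G_p$, each of size $b$, such that $G=B\cup G_2\cup\dots\cup G_p$ satisfies
\[
\left|w(G)-\frac{|G|}{N}\right|\le\sum_{C\in\CC}\lambda(C)\,\rho(|C|).
\]
\end{lem}

If $B$ is empty we form no groups and set $G=\emptyset$, and the inequality still holds. The \emph{units} are the groups $G_2,\dots,G_p$ and the singletons of $L=[N]\setminus G$. They are all clear, and they partition $[N]\setminus B$.

A \emph{mirror strategy} $y$ assigns to each state a distribution $y(s)$ on $\A^b$ that is exchangeable, meaning invariant under permutations of the coordinates. It prescribes that at state $s$ each group draws its joint action from $y(s)$ and each player of $L$ draws a uniform action, all units independently. Given a model, put $c_i=w_i-1/N$, set $v=0$ at the terminal state, and define by backward induction
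\begin{equation}\label{bellman}
Q(s,a)=c\cdot\hat r(s,a)+\sum_{s'}\hat\p(s'|s,a)v(s'),\qquad
v(s)=\max_{a_B}\ \EE_{a_{-B}}\,Q(s,a_B,a_{-B}),
\end{equation}
where $a_{-B}$ is drawn as prescribed. Thus $v(s_1)$ is the largest weighted advantage that $B$ can secure for the suspects. As $c$ is a difference of probability vectors, $|c\cdot\hat r|\le1/H$, so $|Q|\le1$ and $|v|\le1$. The second lemma bounds this advantage (see Appendix~\ref{app:mirror}).

\begin{lem}\label{mirror}
In every symmetric model there is a mirror strategy with $v(s_1)\le\big|w(G)-|G|/N\big|$.
\end{lem}

This bound assumes that the units randomize honestly and secretly. To check that they do, list them as $U_1,\dots,U_u$. After observing $a$ at $s$, let $Q_j$ be the mean of $Q(s,\cdot)$ when the actions of $U_1,\dots,U_j$ are redrawn as prescribed and all other actions are kept. The \emph{luck} of $U_j$ at this step is $z_{U_j}=Q_{j-1}-Q_j\in[-2,2]$. Since $Q_0=Q(s,a)$ and $Q_u\le v(s)$,
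\begin{equation}\label{luck}
Q(s,a)-v(s)\le\sum_{U}z_U .
\end{equation}
Any advantage beyond $v$ is thus charged to particular units. The luck of a loyal unit has mean zero, whatever the other units do.

\section{Learning algorithm}

A \emph{learning algorithm} chooses a player's messages and actions from its observations and its private randomness. An algorithm profile is written $\boldsymbol A=(A_1,\dots,A_N)$.

\subsection{Multi-agent learning}\label{learning}

We use confidence sets in the manner of \citet{jaksch}, restricted to symmetric models. For $x=(s,a)$ and models $g,g'$, let
\[
d_x(g,g')=\max_i|r_i(x)-r_i'(x)|+\|\p(\cdot|x)-\p'(\cdot|x)\|_1 .
\]
Let $n_t(x)$ be the number of visits to $x$ before stage $t$, let $\bar g_t$ be the empirical model, and put $\Lambda_t=|\s|+\ln(4N|\s|Jt^3)$. Define
\[
\MM_t=\left\{\hat g\text{ symmetric}:\ d_x(\hat g,\bar g_t)\le\sqrt{8\Lambda_t/n_t(x)}\ \text{ whenever }n_t(x)\ge1\right\}.
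\]
If this set is empty, we replace it by the set of all symmetric models. All players can compute $\MM_t$.

Cooperation will use the most optimistic model of $\MM_t$. Retaliation can use any of them, because Lemma~\ref{mirror} holds in every symmetric model. Only the errors at visited pairs $x$ will matter, so a coalition gains nothing by blocking exploration.

\subsection{Learning equilibrium}

The value of a profile for player $i$ is $u_i(\boldsymbol A)=\liminf_{T}\frac1T\EE\sum_{t\le T}X_i^t$. In a \emph{deviation} $A_C$ of a coalition $C$, the members pool their information and choose their messages and actions arbitrarily. They may know the game and share secret randomness. They do not see the private randomness of the other players, whom we call \emph{loyal}, or the messages between loyal players.

\begin{defi}[$(k,\varepsilon)$-learning equilibrium]
A profile $\boldsymbol A^*$ is a $(k,\varepsilon)$-learning equilibrium for a set of games if, in each of these games, for every coalition $C$ with $1\le|C|\le k$ and every deviation $A_C$,
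\[
\frac1{|C|}\sum_{i\in C}u_i(A_C,A^*_{-C})\le\frac1{|C|}\sum_{i\in C}u_i(\boldsymbol A^*)+\varepsilon .
\]
\end{defi}

The usual learning equilibrium is the case $(k,\varepsilon)=(1,0)$. Averaging over $C$ also covers deviations in which some members sacrifice themselves and are compensated outside the game.

\section{Coalition-resilient learning}

\begin{algorithm}[ht]
\caption{CRL.}\label{algo}
\textbf{Schedule.} Stages are cooperative by default. A \emph{defection} is a cooperative stage in which some player departs from the prescribed action. The $d$-th defection is followed by $d$ retaliation stages.

\medskip
\textbf{Cooperative stage $t$.} Each player $i$ has a credit $Y_i$, initially $0$.
\begin{enumerate}\itemsep0pt
\item Choose $\hat g_t\in\MM_t$ and a deterministic profile $f$ that jointly maximize $\sum_i\hat\R_i(f)$.
\item Permute $f$ into a profile $f_t$ such that $Y_i>Y_j$ implies $\hat\R_i(f_t)\le\hat\R_j(f_t)$.
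\item Play $f_t$, and add $\hat\R_i(f_t)$ to $Y_i$ for each $i$.
\end{enumerate}

\textbf{Epochs.} The retaliation stages, counted on their own, are divided into consecutive epochs of lengths $n=2,4,8,\dots$. At the start of an epoch, $\CC$ is reset to all nonempty sets of at most $N/2$ players, and all scores $S_C$, totals $Z_U$ and counts $m_U$ are reset to $0$. Put $\eta=\sqrt{N/n}$ and $\Gamma=\ln(2^Nn^2)$.

\medskip
\textbf{Retaliation stage $t$.} Choose any $\hat g_t\in\MM_t$. If $\CC$ is empty, play uniformly. Otherwise:
\begin{enumerate}\itemsep0pt
\item Set $\lambda(C)\propto\exp(\eta S_C)$ on $\CC$. Compute $B$ and $w$ by \eqref{weights}, the units by Lemma~\ref{groups}, and $y$ by Lemma~\ref{mirror} in the model $\hat g_t$.
\item At each state $s$, the first member of each group draws from $y(s)$ and privately tells the other members their actions. The group plays this draw. Players in $B\cup L$, and members who get no valid instruction from their first member, play uniformly.
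\item After the stage, add $X^t_C-X^t_{[N]}-\rho(|C|)$ to $S_C$ for each $C\in\CC$.
\item For each unit $U$, add its luck over the $H$ steps to $Z_U$ and add $1$ to $m_U$. If $Z_U>\sqrt{8H\Gamma m_U}$, then $U$ \emph{fails}: delete from $\CC$ every suspect disjoint from $U$.
\end{enumerate}
\end{algorithm}

CRL is described in Alg.~\ref{algo}. Ties are broken by a fixed common rule, for instance lexicographically. Apart from the private draws, every quantity is then a function of the public history, so the loyal players agree on it. The algorithm is given neither the number of stages nor a bound on the size of the coalition.

\begin{thm}\label{main}
There is an absolute constant $\kappa$ such that, with
\[
E_T=\kappa\sqrt{NH|\s|\,J\,T\,\big(|\s|+\ln(JT)\big)},
\]
the following hold in every RSG and for every $T\ge1$.
\begin{enumerate}
\item[(i)] If the players outside a coalition $C$ follow CRL, then for every deviation of $C$,
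\[
\EE\sum_{t\le T}X^t_C\le T\big(V^c+\rho(|C|)\big)+E_T .
\]
\item[(ii)] Let $D_T$ be the number of defections in the first $T$ stages, which is $0$ in self-play. Whatever the players do, every player $i$ receives
\[
\EE\sum_{t\le T}X_i^t\ge TV^c-2\,\EE[D_T^2]-E_T .
\]
\end{enumerate}
Consequently CRL gives each player the value $V^c$ in self-play, and it is a $(k,\rho(k))$-learning equilibrium for RSGs for every $k\le N$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Part (ii) shows that CRL forgives: a learner can try defecting infinitely often without lowering anyone's value, provided $\EE[D_T^2]=o(T)$. The order $\sqrt T$ in (ii) is necessary, since one-step RSGs with a common reward include two-armed Bernoulli bandits, whose minimax regret is of order $\sqrt T$ \citep{auer}. No message is sent in self-play. If only single deviators are of concern, one can start each epoch with the singletons as suspects. The proof for $|C|=1$ is unchanged, and the algorithm then never communicates.

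The tolerance $\rho(k)$ cannot be reduced, even by giving up cooperation (see Appendix~\ref{app:lower}).

\begin{thm}\label{lower}
Let $1\le k\le N$ and $\varepsilon<\rho(k)$. There is a one-step $N$-player RSG in which no algorithm profile is a $(k,\varepsilon)$-learning equilibrium, even if the profile is designed for that game.
\end{thm}

Since $\rho(k)=0$ exactly when each of $1,\dots,k$ divides $N$, the two theorems give a characterization.

\begin{cor}
The $N$-player RSGs admit a $(k,0)$-learning equilibrium if and only if $\operatorname{lcm}(1,\dots,k)$ divides $N$. In that case CRL is one.
\end{cor}

Finally, the private messages cannot be dispensed with (see Appendix~\ref{app:public}).

\begin{thm}\label{public}
Let $N\ge3$ and $\varepsilon<1-2/N$. If all messages are public and the loyal players' private random sources are independent, there is a one-step $N$-player RSG with no $(2,\varepsilon)$-learning equilibrium.
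\end{thm}

\section{Examples}\label{examples}

\paragraph{The table game.} Each player sits at one of $m$ tables and earns $1$ if exactly $j$ players sit there, and $0$ otherwise. At least $N\bmod j$ players earn nothing, and cooperating players bear this loss in turn. When $m$ is large, $j$ players who agree on a secret table almost never bear it. This game proves Thm.~\ref{lower}, and Thm.~\ref{main} shows that no symmetric stochastic game is worse. In particular, pairs can be deterred in all RSGs when $N$ is even, and not when $N$ is odd. For $N=12$, the optimal tolerance is $0$ for $k\le4$, it is $1/6$ for $k=5,6$, and it is $5/12$ for $k\ge7$.

\paragraph{A hidden accomplice.} Let $N=6$, and suppose the remaining suspects are $\{1,2,3\}$ and $\{1,2,4\}$. Then $B=\{1,2\}$. The pair $\{3,4\}$ is not clear: under either hypothesis its draws may leak, and a leak would teach nothing. CRL can instead use the groups $\{3,5\}$ and $\{4,6\}$. Then $G=[N]$, so Lemma~\ref{mirror} gives $v(s_1)\le0$. The suspects can only profit by making a group lucky, and the failure of either group eliminates one hypothesis.

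\section{Related work}

Learning equilibria were introduced by \citet{bt04}, who obtain polynomial convergence times under perfect monitoring and discuss stochastic games. Later work treats imperfect monitoring in symmetric games \citep{bt05} and robustness to failures \citep{amt}. These equilibrium conditions, like that of \citet{jacq}, concern the gain of one player. We take from \citet{jacq} the class of games, the egalitarian target, and the alternation between cooperation and finite retaliation. Our proofs do not rely on their main theorem.

Regret bounds are known for related two-player problems. \citet{tossou} learn the egalitarian bargaining solution of a general matrix game with regret $\tilde\Theta(T^{2/3})$, and \citet{dt} combine adaptability with non-exploitability. In symmetric two-player games, imitation secures a draw without observing payoffs \citep{fkt,ablin}. \citet{ge} study when one learner can secure an equal share against several opponents, and \citet{sun} study learning in a cooperative team with hidden Byzantine agents. These works do not address what a coalition can gain over the cooperative payoff.

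The study of coalitional deviations in repeated games goes back to \citet{aumann}. \citet{ali} analyze coalitions with secret side payments, and \citet{adgh} study equilibria that resist coalitions of bounded size. \citet{lfo} compute correlated strategies that minimize the average gain of a deviating coalition in a given game. For a single coalition of known membership, the role of $N\bmod j$ reflects the superadditivity of coalition values \citep{vnm} and the leftover players familiar from approximate cores \citep{wooders}. To our knowledge, the exact bound for hidden coalitions in Thm.~\ref{main} is new even for known matrix games.

Several of our tools are borrowed. Lemma~\ref{mirror} adapts the fixed-point argument for symmetric equilibria of \citet{nash}. Punishing several suspects at once through approachability \citep{blackwell} appears in repeated games with signals \citep{rt}, and we implement it with exponential weights \citep{fs}. \citet{alon} study the statistical identification of a single deviator. Recording sets that must contain a cheater resembles player elimination in secure computation \citep{hmp}. The main new ingredient is Lemma~\ref{groups}, which lets these tools be combined with no loss in the constant.

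\section{Conclusion}

We constructed a cooperative learning algorithm for repeated symmetric games whose resistance to coalitions of at most $k$ players is optimal in the worst case, for all $k$ simultaneously. The optimal gain is $\max_{j\le k}(N\bmod j)/N$, and neither ignorance of the game nor ignorance of the coalition increases it.

Our guarantees concern the number of stages and not computation: CRL solves fixed-point problems and lists exponentially many suspects. Its error term is polynomial in the size of the game table, hence exponential in $N$. Reducing these costs for succinct games remains open. So does the optimal gain under weaker symmetries than Definition~\ref{rsg}, in which permuting the players also relabels the states or the actions.

\appendix

\section{Proof of Lemma~\ref{groups}}\label{app:groups}

\begin{proof}
If $b=1$, take all singletons outside $B$ as groups. Then $G=[N]$ and the left-hand side is $0$. Assume from now on that $b\ge2$.

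Write $M(j)=N\rho(j)$, a nondecreasing integer function, and $\bar M=\sum_C\lambda(C)M(|C|)$. For a choice of groups, with $L=[N]\setminus G$, put
\[
\varphi=Nw(G)-|G|=|L|-Nw(L).
\]
We must achieve $|\varphi|\le\bar M$. Let $C_0$ be a smallest suspect, and set
\[
k=|C_0|,\quad m=k-b,\quad M=M(k),\quad q=\lfloor N/b\rfloor,\quad \ell=N-qb,\quad \tau=\lfloor N/k\rfloor .
\]
Then $\tau\le q$ and $\ell\le M\le\bar M$. Let $\omega=\sum_C\lambda(C)/|C|$. We have $w_i=\omega$ on $B$, $w_i\le\omega$ everywhere, and $1/N\le\omega\le1/k$.

We first show that, for $1\le n\le N$,
\begin{equation}\label{arith}
\lfloor N/n\rfloor<q\quad\Longrightarrow\quad M(n)\ge b-\lfloor N/n\rfloor .
\end{equation}
Let $\sigma=\lfloor N/n\rfloor$ and $j=\lfloor N/(\sigma+1)\rfloor+1$. Since $N/(\sigma+1)<n$, we have $j\le n$. Since $(\sigma+1)j>N$, we have $\lfloor N/j\rfloor\le\sigma$. Hence
\[
M(n)\ge N\bmod j\ge N-\sigma j\ge\frac{N}{\sigma+1}-\sigma\ge\frac Nq-\sigma\ge b-\sigma .
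\]

\paragraph{Case 1: $\tau=q$.}
Here $\ell\ge qk-qb=qm\ge m$. Let $L$ consist of $C_0\setminus B$ and the $\ell-m$ players of smallest weight outside $C_0$. The $(q-1)b$ players outside $B\cup L$ avoid $C_0$, so any division of them into sets of size $b$ gives clear groups. Clearly $\varphi\le\ell$. With $\theta=(\ell-m)/(N-k)\in[0,1]$,
\[
w(L)\le w(C_0\setminus B)+\theta\big(1-b\omega-w(C_0\setminus B)\big)
\le m\omega+\theta(1-k\omega)\le\frac mk+\frac{\ell-m}N .
\]
As $N/k<q+1$, this gives $Nw(L)\le qm+\ell\le2\ell$. Thus $|\varphi|\le\ell\le\bar M$.

\paragraph{Case 2: $\tau<q$ and $M\ge b/2$.}
Starting from $G=B$, add disjoint clear sets of size $b$ one at a time, until no more can be added. We claim that the final choice has $\varphi\le\bar M$. If $|L|<b$, then $|L|=\ell$ and $\varphi\le\ell$. Suppose $|L|\ge b$. By maximality, $|L\setminus C|\le b-1$ for every suspect $C$, so $|L\cap C|\ge|L|-b+1$. Therefore
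\[
|L|-\frac N{|C|}|L\cap C|\le b-\frac N{|C|}-(|L|-b)\Big(\frac N{|C|}-1\Big)\le b-\frac N{|C|}\le M(|C|),
\]
where the last step is \eqref{arith}, which applies because $\lfloor N/|C|\rfloor\le\tau<q$. Averaging with $\lambda$ proves the claim.

Initially $\varphi=b(N\omega-1)\ge0$, and each added group lowers $\varphi$ by at most $b$. Stop the process the first time that $\varphi\le\bar M$. Either no group has been added and $\varphi\ge0$, or $\varphi>\bar M-b\ge-\bar M$.

\paragraph{Case 3: $\tau<q$ and $M<b/2$.}
Here $m\ge1$ and $\ell\le M\le(b-1)/2$. We first show that $N$ is large. By \eqref{arith}, $\tau\ge b-M>M$. If $\lfloor N/(k-1)\rfloor$ were equal to $\tau$, we would have $N\bmod(k-1)=N-\tau(k-1)\ge\tau>M$, which is impossible. Hence
\[
(\tau+1)(k-1)\le N\le\tau k+M .
\]
It follows that $\tau+1\ge k-M$, and so $N\ge(k-M)(k-1)$. Consequently
\begin{align}
N-2(mb+\ell)&\ge\Big(m+\frac{b+1}2\Big)(m+b-1)-2mb-(b-1)\notag\\
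&=\tfrac12\big[(m-b+1)^2+m(m+b-3)\big]\ge0 .\label{room}
\end{align}

Let $L$ be the $\ell$ players of smallest weight outside $B$. While some $i\in C_0\setminus B$ belongs neither to $L$ nor to a group, choose a suspect $C$ with $i\notin C$, which exists because $i\notin B$. At most $m-1$ groups have been formed so far. By \eqref{room}, the number of players outside $C$, $L$ and these groups is at least
\[
N/2-\ell-(m-1)b\ge b,
\]
and $i$ is one of them. Form a new group from $b$ of these players, including $i$. It is clear, since it avoids $C$.

When this process ends, the unassigned players outside $B\cup L$ avoid $C_0$, and their number is a multiple of $b$. Divide them into groups arbitrarily. Finally $w(L)\le\ell(1-b\omega)/(N-b)\le\ell/N$, so $0\le\varphi\le\ell\le\bar M$.
\end{proof}

\section{Proof of Lemma~\ref{mirror}}\label{app:mirror}

\begin{proof}
All probabilities refer to the given model. Write $\Phi(\pi)=\sum_ic_i\hat\R_i(\pi)$, and recall that $\sum_ic_i=0$. If $B=\emptyset$, all players play uniformly. They have equal returns by \eqref{sym}, so $v(s_1)=0$. Assume now that $b\ge1$.

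For a mirror strategy $y$, let $\pi^y$ be the profile in which the units play as prescribed and $B$ also draws independently from $y(s)$. Let $V^y(s)$ be the expected sum of $c\cdot\hat r$ from $s$ onward under $\pi^y$. For $\alpha\in\A^b$, let $W^y(s,\alpha)$ be the same quantity when $B$ plays $\alpha$ at $s$ instead. These functions are continuous in $y$, and the mirror strategies form a compact convex set. Map $y$ to the set of mirror strategies $y'$ such that, at every $s$, $y'(s)$ maximizes $\EE_{\alpha\sim y'(s)}W^y(s,\alpha)$ among exchangeable distributions. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $y^*$.

Call a state \emph{reachable} if uniform play visits it with positive probability. We claim that, for every $y$ and every reachable $s$, the function $W^y(s,\cdot)$ is invariant under permutations of its coordinates. Let $\pi^{y,s,\alpha}$ be $\pi^y$ with the action of $B$ at $s$ replaced by $\alpha$, and let $\mu^y(s)$ be the probability of visiting $s$ under $\pi^y$. Because the states are layered,
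\[
\Phi(\pi^{y,s,\alpha})-\Phi(\pi^y)=\mu^y(s)\big(W^y(s,\alpha)-V^y(s)\big).
\]
A permutation $\psi$ of $B$ maps $\pi^{y,s,\alpha}$ to $\pi^{y,s,\psi\alpha}$. It preserves $\Phi$, by \eqref{sym} and because $c$ is constant on $B$. If $y$ has full support at every state, then $\mu^y(s)>0$ and the claim follows. Such $y$ are dense, so the claim holds for all $y$ by continuity.

At a reachable state, the uniform distribution on the orbit of a maximizer of $W^{y^*}(s,\cdot)$ is exchangeable and, by the claim, attains the maximum. Hence $V^{y^*}(s)=\max_\alpha W^{y^*}(s,\alpha)$ there. Every successor of a reachable state is reachable or terminal. Backward induction now shows that the function $v$ defined by \eqref{bellman} for $y^*$ equals $V^{y^*}$ on reachable states. In particular $v(s_1)=\Phi(\pi^{y^*})$.

The profile $\pi^{y^*}$ is unchanged by permuting the players within one of $B,G_2,\dots,G_p$, by exchanging two of these sets, and by permuting $L$. By \eqref{sym}, all players of $G$ have the same return $\gamma_G\in[0,1]$, and all players of $L$ have the same return $\gamma_L\in[0,1]$ (take $\gamma_L=0$ if $L$ is empty). Since $c(L)=-c(G)$,
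\[
v(s_1)=(\gamma_G-\gamma_L)\,c(G)\le|c(G)|=\big|w(G)-|G|/N\big| .\qedhere
\]
\end{proof}

\section{Proof of Thm.~\ref{main}}\label{app:main}

\begin{proof}
Let $g$ be the true model. Within a stage $t$, write $x_h=(s_h,a_h)$ for the pair visited at step $h$, and let $e_t=\sum_{h\le H}d_{x_h}(\hat g_t,g)$. The constants in $O(\cdot)$ are absolute.

\paragraph{Step 1: model errors.}
Whatever the players do, the outcomes of successive visits to a pair $x$ can be taken from an i.i.d.\ sequence. Consider its first $n$ terms, and let $\epsilon=\sqrt{2\Lambda_t/n}$. Hoeffding's inequality, applied to each subset of next states, shows that the $\ell_1$ error of the empirical transition exceeds $\epsilon$ with probability at most $2^{|\s|}e^{-\Lambda_t}$. The error of some mean reward exceeds $\epsilon$ with probability at most $2Ne^{-\Lambda_t}$. By a union bound over $x$ and $n\le t$, with probability at least $1-t^{-2}$ the model $g$ satisfies all the constraints defining $\MM_t$.

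On that event, $d_x(\hat g_t,g)\le6\sqrt{\Lambda_t/\max(1,n_t(x))}$ for all $x$. In any case $d_x\le3$. Each pair is visited at most once per stage, so a pair visited $n$ times contributes at most $3\sqrt n$ to $\sum_{t,h}\max(1,n_t(x_h))^{-1/2}$. There are $|\s|J$ pairs and $HT$ visits. By the Cauchy--Schwarz inequality,
\begin{equation}\label{err}
\Delta:=\EE\sum_{t\le T}e_t\le18\sqrt{\Lambda_T|\s|JHT}+5H .
\end{equation}

We will use the following decomposition twice. Let $c\in\mathbb R^N$ with $\|c\|_1\le2$, and a function $v$ with $|v|\le1$ that vanishes at the terminal state, be fixed before stage $t$. Define $Q$ from $c$, $v$ and $\hat g_t$ by the first formula of \eqref{bellman}. If $\tilde r_h$ is the realized reward vector, then
\begin{equation}\label{step}
c\cdot\tilde r_h+v(s_{h+1})-v(s_h)=\big[Q(x_h)-v(s_h)\big]+\xi_h+\delta_h .
\end{equation}
Here $\xi_h$ is $c\cdot\tilde r_h+v(s_{h+1})$ minus its true conditional mean given the past and $a_h$. The term $\delta_h$ is this conditional mean minus $Q(x_h)$, so $|\delta_h|\le2d_{x_h}(\hat g_t,g)$.

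\paragraph{Step 2: cooperative stages.}
Let $\TT$ be the set of cooperative stages up to $T$. Whether $t\in\TT$ is known before stage $t$. Before the last defection, all earlier retaliations have been completed, so $D_T+D_T(D_T-1)/2\le T$. Hence
\begin{equation}\label{count}
D_T\le\sqrt{2T},\qquad\text{and also}\qquad|\TT|\ge T-D_T(D_T+1)/2 .
\end{equation}

The permutation required in a cooperative stage exists because $\hat g_t$ is symmetric. The credits always satisfy $|Y_i-Y_j|\le1$. Indeed, a difference in $(0,1]$ changes by an amount in $[-1,0]$, and a zero difference changes by at most $1$ in absolute value. Below, $Y_i$ denotes the credit after stage $T$.

For $t\in\TT$, apply \eqref{step} with $c$ the $i$-th unit vector and $v$ the value function of $f_t$ for player $i$ in $\hat g_t$. Let $h^*$ be the first step with $a_h\ne f_t(s_h)$, or $H+1$ if there is none. The bracket in \eqref{step} vanishes for $h<h^*$, so
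\[
X_i^t-\hat\R_i(f_t)=\sum_{h<h^*}(\xi_h+\delta_h)+\Big(\sum_{h\ge h^*}\tilde r_{h,i}-v(s_{h^*})\Big).
\]
The last term lies in $[-1,1]$, and is $0$ unless the stage is a defection. The event $h<h^*$ is determined once $a_h$ is chosen, so the sum of the $\xi_h$ has mean zero. Therefore
\begin{equation}\label{credit}
\Big|\EE\sum_{t\in\TT}X_i^t-\EE\,Y_i\Big|\le2\Delta+\EE D_T .
\end{equation}

When $g\in\MM_t$, optimism gives $\frac1N\sum_j\hat\R_j(f_t)\ge V^c$. Since $\sum_tt^{-2}\le2$ and the credits differ by at most $1$, we get $\EE Y_i\ge V^c\,\EE|\TT|-3$. Rewards are nonnegative, so \eqref{count} and \eqref{credit} give
\[
\EE\sum_{t\le T}X_i^t\ge TV^c-\EE\big[D_T(D_T+3)/2\big]-2\Delta-3 .
\]
As $d(d+3)/2\le2d^2$ for integers $d\ge0$, part (ii) follows from \eqref{err}.

\paragraph{Step 3: reduction of (i) to retaliation stages.}
Fix the deviating coalition $C^*$. For any coalition $C$, put $\beta_t(C)=X_C^t-X_{[N]}^t-\rho(|C|)\in[-2,1]$. By \eqref{welfare}, it is enough to prove $\EE\sum_{t\le T}\beta_t(C^*)\le E_T$.

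If $|C^*|>N/2$, then $X^t_{[N]}\ge\frac{|C^*|}NX^t_{C^*}$ gives
\[
X^t_{C^*}-X^t_{[N]}\le\frac{N-|C^*|}N=\frac{N\bmod|C^*|}N\le\rho(|C^*|),
\]
so $\beta_t(C^*)\le0$ at every stage. Assume now that $|C^*|\le N/2$. By \eqref{count}, \eqref{credit} and the balance of the credits,
\begin{equation}\label{coopgain}
\EE\sum_{t\in\TT}\beta_t(C^*)\le1+4\Delta+2\sqrt{2T}.
\end{equation}
It remains to treat the retaliation stages. Fix an epoch, of nominal length $n$. At its start, $C^*$ is a suspect.

\paragraph{Step 4: the true coalition is rarely deleted.}
Let $U$ be disjoint from $C^*$, and consider a step at which $U$ is the unit $U_j$. Its members are loyal, so its draw is fresh and is revealed to nobody outside $U$ before the actions are played. Conditionally on the past and on the current actions of all other players, the action of $U$ therefore has the prescribed law. Under this conditioning the mean of $Q_{j-1}$ is $Q_j$.

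Whether $U$ is a unit is decided before each stage. The successive values of $z_U$, padded with zeros after the last use of $U$, thus form a martingale difference sequence bounded by $2$. By Azuma's inequality, the sum of its first $Hm$ terms exceeds $\sqrt{8H\Gamma m}$ with probability at most $e^{-\Gamma}$. The suspect $C^*$ is deleted only if such a $U$ fails. By a union bound over $U$ and $m\le n$, this has probability at most $2^Nne^{-\Gamma}=1/n$.

\paragraph{Step 5: the total luck is small.}
Once a set $U$ fails, it meets every remaining suspect. It is never clear again in the epoch, so it is never a unit again. A single stage adds at most $2H$ to $Z_U$. Hence, after any stage of the epoch, every $U$ with $m_U\ge1$, loyal or not, satisfies
\[
Z_U\le\sqrt{8H\Gamma m_U}+2H\le5H\sqrt{\Gamma m_U}.
\]
There are at most $2^N$ sets $U$, and $\sum_Um_U\le Nn$. By the Cauchy--Schwarz inequality,
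\begin{equation}\label{totalluck}
\sum_UZ_U\le5H\sqrt{\Gamma\,2^NNn}.
\end{equation}

\paragraph{Step 6: the gain in an epoch.}
Let $I$ be the set of stages $t\le T$ of the epoch at whose start $C^*$ is still a suspect. It is an initial segment of the epoch, and whether $t\in I$ is known before stage $t$. For $t\in I$, let $\lambda_t$ be the weights used, and put $\bar\beta_t=\sum_C\lambda_t(C)\beta_t(C)$. By \eqref{weights},
\[
\bar\beta_t=\sum_ic_iX_i^t-\sum_C\lambda_t(C)\rho(|C|).
\]
Sum \eqref{step} over $h$, with $c$, $v$ and $Q$ as in \eqref{bellman}, and apply \eqref{luck}. This gives
\[
\sum_ic_iX_i^t\le v(s_1)+\sum_h\sum_Uz_U+\sum_h\xi_h+2e_t .
\]
By Lemmas~\ref{groups} and~\ref{mirror}, $v(s_1)\le\sum_C\lambda_t(C)\rho(|C|)$. The terms $\xi_h$ have mean zero, so \eqref{totalluck} yields
\begin{equation}\label{mean}
\EE\sum_{t\in I}\bar\beta_t\le5H\sqrt{\Gamma\,2^NNn}+2\,\EE\sum_{t\in I}e_t .
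\end{equation}

Now consider $\Psi=\sum_{C\in\CC}\exp(\eta S_C)$, which starts below $2^N$. By Hoeffding's lemma, the score update of stage $t$ multiplies $\Psi$ by at most $\exp(\eta\bar\beta_t+2\eta^2)$. Deletions only decrease $\Psi$. Just after the score update of the last stage of $I$, the set $C^*$ is still a suspect, so $\exp(\eta S_{C^*})\le\Psi$. Hence
\[
\sum_{t\in I}\beta_t(C^*)\le\sum_{t\in I}\bar\beta_t+\frac N\eta+2\eta n=\sum_{t\in I}\bar\beta_t+3\sqrt{Nn}.
\]
By Step 4, the stages of the epoch that follow a deletion of $C^*$ contribute at most $n\cdot\frac1n=1$ in expectation.

\paragraph{Step 7: conclusion.}
Only epochs with $n\le2T$ can begin by stage $T$. Over these epochs, $\sum\sqrt n\le5\sqrt T$ and $\Gamma=O(\ln(2^NT))$. Adding the bounds of Step 6 to \eqref{coopgain} gives
\[
\EE\sum_{t\le T}\beta_t(C^*)\le6\Delta+O\Big(H\sqrt{N2^NT\ln(2^NT)}\Big).
\]
We have $2^N\le J$, $H\le|\s|$ and $\Lambda_T=O(|\s|+\ln(JT))$. By \eqref{err}, the right-hand side is at most $E_T$ for a suitable absolute $\kappa$. This proves (i).

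In self-play, (ii) gives $u_i\ge V^c$ for all $i$, and \eqref{welfare} gives $\sum_iu_i\le NV^c$. So $u_i=V^c$. Under any deviation of a coalition $C$, (i) gives $\frac1{|C|}\sum_{i\in C}u_i\le V^c+\rho(|C|)$. Since $\rho$ is nondecreasing, CRL is a $(k,\rho(k))$-learning equilibrium for every $k$.
\end{proof}

\section{Proof of Thm.~\ref{lower}}\label{app:lower}

\begin{proof}
Choose $j\le k$ with $(N\bmod j)/N=\rho(k)$, and $m\ge2$ with $N/m<\rho(k)-\varepsilon$. Consider the table game of Sec.~\ref{examples} with these parameters. At each stage at most $j\lfloor N/j\rfloor$ players earn $1$. For any algorithm profile we thus have $\frac1N\sum_iu_i\le1-\rho(k)$. The set $C$ of the $j$ players with the smallest values has average value at most $1-\rho(k)$.

Let the members of $C$ all sit at one table, drawn secretly and uniformly at each stage. This table is independent of the other players' current choices, so one of them picks it with probability at most $N/m$. Each member of $C$ then has value at least $1-N/m>1-\rho(k)+\varepsilon$.
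\end{proof}

\section{Proof of Thm.~\ref{public}}\label{app:public}

\begin{proof}
An action consists of a table $x\in[m]$ and a set $F\subseteq[m]$ of at most $K$ tables to block. A table is \emph{open} if at least two players choose it and nobody blocks it. If exactly one table is open and exactly two players chose it, these two earn $1$. All other rewards are $0$. The game is symmetric, and its total reward is at most $2$. Under any profile, some pair $C$ therefore has average value at most $2/N$.

Let this pair deviate as follows, sending arbitrary fixed messages. At each stage, condition on the public record of all messages and past actions. The vectors of private random seeds consistent with this record form a product set, with one factor for each loyal player and one for the pair. The loyal players' actions are thus conditionally independent, and the pair can compute the conditional probability $p_i(x)$ that loyal player $i$ chooses table $x$. Both members block
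\[
F=\{x:\ p_i(x)\ge N/K\text{ for some loyal }i\},
\]
which has at most $K$ elements. They sit at a common table, drawn secretly and uniformly.

Two given loyal players $i,i'$ meet at a table outside $F$ with probability $\sum_{x\notin F}p_i(x)p_{i'}(x)\le N/K$. The pair's table is blocked, or chosen by a loyal player, with probability at most $N(K+1)/m$. If none of these events occurs, both members earn $1$. Each therefore has value at least $1-N^3/K-N(K+1)/m$. Taking $K$ and then $m$ large makes this greater than $2/N+\varepsilon$.
\end{proof}

\end{document}
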